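\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\BMO}{\mathrm{BMO}}

\begin{document}

\title{A global maximum principle for a robust optimization problem with constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We consider the minimization of a quadratic $g$-expectation of a terminal cost, subject to a bound on a second quadratic $g$-expectation. Luo, Schied and Xue obtained a first-order condition for this problem when the data are smooth and the terminal value ranges over an interval. We prove a global maximum principle in normal form, which compares the optimal terminal value with every other permitted value. The cost and the constraint set are only measurable, and the generators need be neither differentiable nor convex. The classical Hamiltonian inequality fails in this setting. It is replaced by a supporting curve, which solves an ordinary differential equation determined by the generators near maturity. The resulting condition is sharp, and for a class of generators it is sufficient for arbitrary costs and constraint sets. Applications to quantile hedging and to non-randomized tests are given.

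\textbf{Key words.} Quadratic BSDEs; Terminal perturbation; Global maximum principle; Robust optimization.

\textbf{AMS subject classifications.} 93E20, 60H10, 49K45

\section{Introduction}

An agent who distrusts her probabilistic model may evaluate a loss by its worst expected value over a family of penalized priors. In a Brownian setting, many such criteria are $g$-expectations in the sense of Peng \cite{peng}, that is, initial values of backward stochastic differential equations (BSDEs). An entropic penalty leads to a quadratic generator, while the multiple priors of Chen and Epstein \cite{chenepstein} lead to a nonsmooth one. If prices are also given by a BSDE, the choice of a terminal position $\xi$ becomes the problem
\begin{equation}\label{intro}
\left\{
\begin{aligned}
\inf_{\xi\in U}\ & \E_f\big[h(\xi)+\alpha\E_g[\xi]\big]\\
s.t.\ & \E_g[\xi]\le\pi_0 .
\end{aligned}\right.
\end{equation}

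The usual tool for such problems is the terminal perturbation method, which goes back to El Karoui, Peng and Quenez \cite{epq}. Ji and Peng \cite{jipeng} and Ji and Zhou \cite{jizhou,jizhouNP} combined it with Ekeland's principle for smooth Lipschitz generators. Wu and Ren \cite{wuren} treated nonsmooth Lipschitz generators and Lipschitz cost functionals by means of generalized gradients. Luo, Schied and Xue \cite[Theorem 2.7]{lsx} studied \eqref{intro} for smooth quadratic generators, smooth $h$ and $U=\{X\le\xi\le Y\}$, and obtained a condition of Fritz John type. Ji and Xu \cite{jixu} proved a local maximum principle for quadratic forward-backward systems whose terminal state lies in a convex set. These results rest on variations of the form $\xi^*+\rho(\xi-\xi^*)$ with $\rho\downarrow0$, so they involve $h$ only through its first-order behavior at $\xi^*$. Global maximum principles for quadratic generators are due to Hu, Ji and Xu \cite{hjx} and Hu, Li and Wen \cite{hlw}. There, the spike variation acts on a control in the coefficients rather than on the terminal value.

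Nonconvex terminal costs have been studied through value functions. Bouchard, Elie and Touzi \cite{bet} and Bouchard, Elie and R\'eveillac \cite{ber} showed that, for Lipschitz dynamics and a constraint on a linear expectation, a deterministic terminal function can be replaced by its convex envelope under mild conditions. Dumitrescu \cite{dumitrescu} studied the value function when the constraint is a Lipschitz $g$-expectation.

In this paper, we prove a global maximum principle for \eqref{intro}. The variable $\xi$ takes values in an arbitrary measurable random set $K$, and $h$ is an arbitrary measurable function. To the pair $(f,g)$ we attach a random function $\Lambda$, and we let $\Psi(\cdot,p)$ be the solution of $\psi''+\Lambda(\psi')=0$ with $\psi(0)=0$ and $\psi'(0)=p$. Theorem \ref{main} states that an optimal $\xi^*$ satisfies, almost surely,
\[
h(x)\ge h(\xi^*)+\Psi\Big(x-\xi^*,\,-\big(\lambda+\alpha E[n(T)]\big)\frac{m(T)}{n(T)}\Big)\qquad\text{for all }x\in K,
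\]
where $m,n$ are the adjoint processes and $\lambda\ge0$ satisfies complementary slackness. Our assumptions are weaker than those of \cite{lsx}, and the theorem of \cite{lsx} follows by differentiating at $x=\xi^*$. For Lipschitz generators $\Lambda=0$, and the inequality says that $\xi^*$ minimizes the usual Hamiltonian. For quadratic generators that statement is false, and $\Psi$ provides the correction.

The idea of randomizing the terminal value just before maturity underlies the convexification in \cite{bet,ber}. With quadratic generators, such a randomization has a cost that does not vanish with its duration, and the cost depends on the direction, size and timing of the volatility used. The main step of our proof constructs a randomization that follows the curves $\Psi$, without assuming that $f/|z|^2$ or $g/|z|^2$ has a limit. The differential expression behind $\Lambda$ is a two-generator version of the one in Jia and Peng's theory of $g$-convex functions \cite{jiapeng}. We use BMO estimates as in \cite{lsx,jixu}, and generalized gradients in the adjoint equations as in \cite{wuren}.

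Section 2 contains the model, the maximum principle and its proof, followed by results on sufficiency and sharpness. Section 3 gives two applications.

\section{Problem formulation}

\subsection{Notation}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on $(\Omega,\F,P)$, with augmented filtration $(\F_t)$. All processes are progressively measurable. We write $L^q=L^q(\F_T)$, and $I_A$ is the indicator of $A$. The space $\mathcal S^\infty$ consists of the bounded continuous processes, and $\BMO$ of the processes $z$ with
\[
\|z\|^2_{\BMO}=\sup_\tau\Big\|E\Big[\int_\tau^T|z(t)|^2dt\,\Big|\,\F_\tau\Big]\Big\|_\infty<\infty,
\]
where $\tau$ runs over the stopping times in $[0,T]$. The constant $c$ may change from line to line.

For $|a|\le C$ and $\|b\|_{\BMO}\le L$, let $\Gamma^{a,b}>0$ be the solution of $d\Gamma=\Gamma(a\,dt+b\,dW)$, $\Gamma(0)=1$. By \cite[Chapters 2 and 3]{kazamaki}, $\Gamma^{0,b}$ is a martingale, and there are $q>1$ and $c$, depending only on $C,L,T$, such that
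\begin{equation}\label{bmo}
E\Big[\sup_{t\le T}\Gamma^{a,b}(t)^q\Big]\le c,\qquad E\Big[\Big(\int_0^T|b|^2dt\Big)^k\Big]\le k!\,L^{2k}\quad(k\in\mathbb N).
\end{equation}

For a locally Lipschitz function $\phi$ on a Euclidean space, $\partial\phi$ denotes Clarke's generalized gradient \cite[Chapter 2]{clarke}. It is upper semicontinuous, with nonempty compact convex values. Lebourg's theorem states that $\phi(w')-\phi(w)\in\partial\phi(\bar w)\cdot(w'-w)$ for some $\bar w$ between $w$ and $w'$. If $\phi$ is the sum of a $C^1$ function and a convex function, then $\partial\phi$ is the sum of the gradient and the convex subdifferential. For generators, $\partial$ refers to the variables $(y,z)$.

\subsection{Assumptions and model formulation}

\begin{assumption}\label{ass-g}
The generator $g:\Omega\times[0,T]\times\R\times\R^d\to\R$ is progressively measurable, and for some constant $C$ and all arguments,
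\[
|g(t,0,0)|\le C,\qquad |g(t,y,z)-g(t,y',z')|\le C|y-y'|+C(1+|z|+|z'|)|z-z'|.
\]
\end{assumption}

\begin{lemma}[\cite{kobylanski,briand}]\label{exist}
Under Assumption \ref{ass-g}, for every $\xi\in L^\infty$ the BSDE
\[
y(t)=\xi+\int_t^Tg(s,y(s),z(s))ds-\int_t^Tz(s)dW_s
\]
has exactly one solution $(y^\xi,z^\xi)\in\mathcal S^\infty\times\BMO$. Its norm is bounded in terms of $C$, $T$ and an upper bound for $\|\xi\|_\infty$.
\end{lemma}

We put $\E_g[\xi]=y^\xi(0)$. From now on, $f$ and $g$ both satisfy Assumption \ref{ass-g}, and $\alpha,\pi_0\in\R$ are fixed.

\begin{assumption}\label{ass-h}
The function $h:\Omega\times\R\to\R$ and the graph $\{(\omega,x):x\in K(\omega)\}$ of the random set $K\subset\R$ are $\F_T\otimes\mathcal B(\R)$-measurable. The set
\[
U=\{\xi\in L^\infty:\ \xi\in K\text{ a.s.},\ h(\xi)\in L^\infty\}
\]
contains an element $\bar\xi$ with $\E_g[\bar\xi]<\pi_0$.
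\end{assumption}

We study the problem
\begin{equation}\label{problem}
\left\{
\begin{aligned}
\inf_{\xi\in U}\ & J(\xi):=\E_f\big[h(\xi)+\alpha\E_g[\xi]\big]\\
s.t.\ & \E_g[\xi]\le\pi_0 .
\end{aligned}\right.
\end{equation}
The set $U$ need not be convex or closed. It is, however, stable under pasting: $\xi I_A+\xi'I_{A^c}\in U$ for $\xi,\xi'\in U$ and $A\in\F_T$.

\begin{remark}
In \cite{lsx}, $K=[X,Y]$ with $X,Y\in L^\infty$ and $\E_g[X]<\pi_0<\E_g[Y]$. The functions $f,g,h$ have Lipschitz derivatives there, and the generators satisfy Assumption \ref{ass-g} and vanish at $z=0$. That setting is thus a special case of ours, with $\bar\xi=X$.
\end{remark}

We next define the curves that appear in the optimality condition. Put $\tilde f(t,z)=f(t,0,z)-f(t,0,0)$, define $\tilde g$ in the same way, and let
\[
F_t(p,z)=\tilde f(t,pz)-p\,\tilde g(t,z),\qquad 
\Delta_t(p,\kappa)=\sup_{z\in\R^d}\Big\{\frac\kappa2|z|^2-F_t(p,z)\Big\}\in[0,\infty].
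\]
For each $\omega$ and $p\in\R$, set
\begin{equation}\label{Lambda}
\Lambda(p)=\sup\Big\{\kappa\in\R:\ \int_t^T\Delta_s(p,\kappa)ds<\infty\ \text{ for some }t<T\Big\}.
\end{equation}
It suffices to use rational $z,\kappa,t$ here, so $\Lambda(p)$ is $\F_T$-measurable. If the generators do not depend on $(\omega,t)$, then simply $\Lambda(p)=\liminf_{|z|\to\infty}2F(p,z)/|z|^2$.

Assumption \ref{ass-g} gives
\begin{equation}\label{Flip}
|F_t(p,z)-F_t(p',z)|\le C|p-p'|\big(1+(2+|p|+|p'|)|z|^2\big).
\end{equation}
Hence $\Delta_t(p',\kappa')\le\Delta_t(p,\kappa)+C|p-p'|$ for $\kappa'=\kappa-2C(2+|p|+|p'|)|p-p'|$. Since $F_t(0,z)=0$, it follows that
\begin{equation}\label{Llip}
\Lambda(0)=0,\qquad|\Lambda(p)-\Lambda(p')|\le2C(2+|p|+|p'|)|p-p'|.
\end{equation}

\begin{definition}
For fixed $\omega$, a \emph{$\Lambda$-line} is a solution of $\psi''+\Lambda(\psi')=0$ on an open interval. We denote by $\Psi(\cdot,p)$ the maximal solution with $\psi(0)=0$ and $\psi'(0)=p$. Outside its interval of existence we put $\Psi(u,p)=+\infty$ if $pu>0$ and $\Psi(u,p)=-\infty$ if $pu<0$.
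\end{definition}

\subsection{Global terminal perturbation method}

Given $\xi^*\in U$, let $(y_1^*,z_1^*)$ solve the BSDE with generator $f$ and terminal value $h(\xi^*)+\alpha\E_g[\xi^*]$. Let $(y_2^*,z_2^*)$ solve the BSDE with generator $g$ and terminal value $\xi^*$. Our main result is the following.

\begin{theorem}\label{main}
Let $f$ and $g$ satisfy Assumption \ref{ass-g}, let Assumption \ref{ass-h} hold, and let $\xi^*$ be optimal for \eqref{problem}. Then there are a constant $\lambda\ge0$ with $\lambda(\E_g[\xi^*]-\pi_0)=0$ and processes
\[
(a_1,b_1)(t)\in\partial f(t,y_1^*(t),z_1^*(t)),\qquad(a_2,b_2)(t)\in\partial g(t,y_2^*(t),z_2^*(t))
\]
such that, almost surely,
\begin{equation}\label{MP}
h(x)\ge h(\xi^*)+\Psi(x-\xi^*,p^*)\qquad\text{for all }x\in K.
\end{equation}
Here $p^*=-(\lambda+\alpha E[n(T)])\,m(T)/n(T)$, and $n,m$ solve the adjoint equations
\begin{equation}\label{adjoint}
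\left\{
\begin{aligned}
dn(t)&=a_1(t)n(t)dt+b_1(t)n(t)dW_t,&n(0)&=1,\\
dm(t)&=a_2(t)m(t)dt+b_2(t)m(t)dW_t,&m(0)&=1.
\end{aligned}\right.
\end{equation}
\end{theorem}

The proof needs five lemmas. The first shows that two points with different abscissae are joined by exactly one $\Lambda$-line.

\begin{lemma}\label{lines}
\begin{itemize}
\item[(i)] Every $\Lambda$-line is monotone. On a common interval, the derivatives of two $\Lambda$-lines agree everywhere or nowhere.
\item[(ii)] For $u\ne0$ and $v\in\R$ there is a unique $S(u,v)\in\R$ with $\Psi(u,S(u,v))=v$. Moreover,
\begin{equation}\label{slope}
1+|S(u,v)|\le e^{4C|v|}(1+|v/u|),\qquad v\ge\Psi(u,p)\iff(S(u,v)-p)u\ge0.
\end{equation}
\item[(iii)] $\Psi$ and $S$ are jointly measurable in $\omega$ and their arguments. As $u\to0$, $\Psi(u,p)=pu+O(u^2)$, uniformly in $\omega$ and in $p$ from a bounded set.
\end{itemize}
\end{lemma}

\begin{proof}
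The derivative of a $\Lambda$-line solves a scalar equation with locally Lipschitz right-hand side, for which $0$ is an equilibrium. This gives (i).

By \eqref{Llip}, $|\Lambda(p)|\le4C|p|(1+|p|)$, which yields the expansion in (iii). For $\psi=\Psi(\cdot,p)$ it also yields $|(\log(1+|\psi'|))'|\le4C|\psi'|$. As $\psi$ is monotone,
\begin{equation}\label{growth}
e^{-4C|\psi(u)|}\le\frac{1+|\psi'(u)|}{1+|p|}\le e^{4C|\psi(u)|}.
\end{equation}
In particular, $|\psi|\to\infty$ at any finite endpoint of the interval of existence.

We claim that $\Psi$ is a continuous $[-\infty,\infty]$-valued function of $(\Lambda,u,p)$, where the functions satisfying \eqref{Llip} carry the topology of locally uniform convergence. Where $\Psi$ is finite, this is the usual continuous dependence theorem. If $\Psi(u,p)$ is infinite, then $|\Psi(u',p)|$ is finite and arbitrarily large for suitable $u'$ strictly between $0$ and $u$. Continuity at $u'$ and monotonicity in the first variable then give the claim. In particular, $\Psi$ is measurable.

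If $\Psi(u,p)=v\in\R$ with $u\neq0$, then $\psi'=v/u$ at some point between $0$ and $u$. So \eqref{growth} gives $1+|p|\le e^{4C|v|}(1+|v/u|)$. Consequently $\operatorname{sgn}(u)\Psi(u,p)\to\pm\infty$ as $p\to\pm\infty$. By (i), this continuous function of $p$ is nondecreasing, and strictly increasing where it is finite. This proves (ii). The equivalence in \eqref{slope} shows that $S$ is measurable.
\end{proof}

The next lemma collects standard consequences of linearization. It applies to $f$ as well as to $g$.

\begin{lemma}\label{stab}
Let $R>0$. There are $c,q'<\infty$, depending only on $C,T,R$, with the following properties.
\begin{itemize}
\item[(i)] If $|\xi|,|\xi'|\le R$, then
\begin{gather*}
\|y^\xi-y^{\xi'}\|_{\mathcal S^\infty}\le e^{CT}\|\xi-\xi'\|_\infty,\qquad
\|z^\xi-z^{\xi'}\|_{\BMO}\le c\|\xi-\xi'\|_\infty,\\
|\E_g[\xi]-\E_g[\xi']|\le c\|\xi-\xi'\|_{q'}.
\end{gather*}
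If also $\xi\le\xi'$, then $y^\xi\le y^{\xi'}$, and $\E_g[\xi]<\E_g[\xi']$ unless $\xi=\xi'$ a.s.
\item[(ii)] Suppose that $dy=(\beta-\tilde g(t,z))dt+z\,dW$ on $[t_0,T]$, with $|y|\le R$, $z\in\BMO$ and $\beta\le1$. Then $\E_g[y(T)]-\E_g[y(t_0)]\le c(T-t_0)$. If $\beta=0$, the same bound holds for the absolute value.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(y,z)$ and $(y',z')$ in $\mathcal S^\infty\times\BMO$ solve BSDEs with generators $g+r$ and $g$, where $r$ is a process. Write
\[
g(t,y,z)-g(t,y',z')=a(y-y')+b(z-z'),\qquad|a|\le C,\quad|b|\le C(1+|z|+|z'|),
\]
and let $\Gamma=\Gamma^{a,b}$. It\^o's formula gives
\begin{equation}\label{lin}
\Gamma(t)(y(t)-y'(t))=E\Big[\Gamma(T)(y(T)-y'(T))+\int_t^T\Gamma(s)r(s)ds\,\Big|\,\F_t\Big].
\end{equation}
The stochastic integral that arises is a martingale, by \eqref{bmo} and the inequalities of H\"older and Burkholder--Davis--Gundy.

For $r=0$, \eqref{lin}, \eqref{bmo} and Lemma \ref{exist} give all of (i) except the BMO bound. That bound follows from It\^o's formula for $|y-y'|^2$ and the Cauchy--Schwarz inequality, which give
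\[
\|z-z'\|_{\BMO}^2\le c\|\xi-\xi'\|^2_\infty+c\|\xi-\xi'\|_\infty\|b\|_{\BMO}\|z-z'\|_{\BMO}.
\]

In (ii), let $y'$ and $y''$ be the solutions with generator $g$ and terminal values $y(T)$ and $y(t_0)$. The process $y$ corresponds to $r=\tilde g(t,z)-g(t,y,z)-\beta\ge-C(1+R)-1$. Thus \eqref{lin} gives $y'(t_0)\le y(t_0)+c(T-t_0)$. The process that is constantly $y(t_0)$ on $[t_0,T]$ corresponds to $|r|\le C(1+R)$, so $|y''(t_0)-y(t_0)|\le c(T-t_0)$. Now apply \eqref{lin} to $y'$ and $y''$ on $[0,t_0]$. If $\beta=0$, all these bounds are two-sided.
\end{proof}

For $\xi\in L^\infty$, let $\mathcal M_g(\xi)$ be the set of all $\Gamma^{a,b}(T)$ with $(a,b)(t)\in\partial g(t,y^\xi(t),z^\xi(t))$ a.e.

\begin{lemma}\label{deriv}
The set $\mathcal M_g(\xi)$ is nonempty, convex and weakly compact in $L^1$. If $\rho_k\downarrow0$ and $u_k\to u$ in $L^\infty$, then there are $m_k\in\mathcal M_g(\xi)$ such that
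\[
\rho_k^{-1}\big(\E_g[\xi+\rho_ku_k]-\E_g[\xi]\big)-E[m_ku]\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Write $(y,z)=(y^\xi,z^\xi)$ and $D_t=\partial g(t,y(t),z(t))$. The support function of $D_t$ is an upper limit of difference quotients with rational parameters. Hence $D$ is progressively measurable and has measurable selections \cite[Chapter 18]{ab}. Every selection satisfies $|a|\le C$ and $|b|\le C(1+2|z|)$, so \eqref{bmo} holds with the same $q$ for all of them.

Consider the triples $(\Gamma,a\Gamma,b\Gamma)$, where $(a,b)$ is a selection and $\Gamma=\Gamma^{a,b}$. They form a convex set, because $D_t$ is convex and $\Gamma>0$. For $1<s<q$, this set is bounded in the reflexive space $L^s(\Omega;L^2([0,T];\R^{d+2}))$.

Suppose that $\Gamma_k(T)\to m$ in $L^1$. By Mazur's lemma, after passing to convex combinations, the triples converge in norm and a.e.\ to some $(G,A,B)$. Then $G\ge0$ and $(A,B)\in GD$ a.e. The Burkholder--Davis--Gundy inequality shows that $G$ has the version $1+\int A\,dt+\int B\,dW$, with $G(T)=m$. Let $(a,b)=(A,B)/G$ on $\{G>0\}$, and let $(a,b)$ be any selection elsewhere. Then $G$ solves the equation for $\Gamma^{a,b}$, so $m\in\mathcal M_g(\xi)$. Thus $\mathcal M_g(\xi)$ is convex, closed in $L^1$ and bounded in $L^q$. This proves the first assertion.

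Let $(y_k,z_k)$ be the solution with terminal value $\xi+\rho_ku_k$, and put $w_k=(y_k-y,z_k-z)$. By Lemma \ref{stab}, $\|w_k\|_{\BMO}\le c\rho_k$. By the measurable maximum theorem \cite[Chapter 18]{ab}, there is a selection $(a_k,b_k)$ of $D$ that pointwise minimizes the absolute value of
\[
r_k=g(t,y_k,z_k)-g(t,y,z)-(a_k,b_k)\cdot w_k.
\]
Let $\epsilon_k=|r_k|/|w_k|$, with $0/0=0$. Since $w_k\to0$ in measure, Lebourg's theorem and upper semicontinuity show that $\epsilon_k\to0$ in $P\otimes dt$-measure. Also $\epsilon_k\le c(1+|z|+|w_k|)$. Hence $E\int_0^T\epsilon_k^2dt\to0$ by uniform integrability. By \eqref{bmo} and interpolation, all moments of $\int_0^T\epsilon_k^2dt$ tend to $0$.

With $\Gamma_k=\Gamma^{a_k,b_k}$, we obtain as in \eqref{lin}
\[
\Big|\frac{y_k(0)-y(0)}{\rho_k}-E[\Gamma_k(T)u_k]\Big|
\le E\Big[\sup_t\Gamma_k(t)\Big(\int_0^T\epsilon_k^2dt\Big)^{1/2}\Big(\int_0^T\frac{|w_k|^2}{\rho_k^2}dt\Big)^{1/2}\Big].
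\]
The right-hand side tends to $0$ by H\"older's inequality and \eqref{bmo}. Take $m_k=\Gamma_k(T)$.
\end{proof}

We now construct the perturbation. Definition \eqref{Lambda} is designed to provide volatilities that nearly attain $\Lambda(p)$ and accumulate infinite variance at $T$.

\begin{lemma}\label{fast}
For $p,\kappa\in\R$ there is a process $z^{p,\kappa}$ on $[0,T)$, bounded on $[0,t]$ for each $t<T$, such that
\[
F_t(p,z^{p,\kappa}(t))\le\frac\kappa2|z^{p,\kappa}(t)|^2\quad\text{everywhere},\qquad
\int_0^T|z^{p,\kappa}|^2dt=\infty\quad\text{a.s.\ on }\{\Lambda(p)<\kappa\}.
\]
\end{lemma}

\begin{proof}
Enumerate $\mathbb Q^d$ as $e_0=0,e_1,\dots$. Let $z^j(t)$ be the first maximizer of $\frac\kappa2|z|^2-F_t(p,z)$ among $e_0,\dots,e_j$, and let $\Delta^j_t$ be the maximum. Then $0\le\Delta_t^j\le c(1+|z^j(t)|^2)$ and $\Delta^j_t\uparrow\Delta_t(p,\kappa)$. On $A=\{\Lambda(p)<\kappa\}$, monotone convergence and \eqref{Lambda} therefore give
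\[
\lim_{j\to\infty}\int_t^{T-1/j}|z^j|^2ds=\infty\qquad\text{for every }t<T.
\]
Starting from $t_0=0$, choose increasing integers $j_k$ such that $t_{k+1}:=T-1/j_k>t_k$ and
\[
P\Big(A\cap\Big\{\int_{t_k}^{t_{k+1}}|z^{j_k}|^2ds<1\Big\}\Big)\le2^{-k}.
\]
Put $z^{p,\kappa}=z^{j_k}$ on $[t_k,t_{k+1})$ and apply the Borel--Cantelli lemma.
\end{proof}

We call $(\zeta,\eta)\in L^\infty\times L^\infty$ a \emph{relaxed pair} if there are $\xi_-,\xi_+\in U$ with $\xi_-\le\zeta\le\xi_+$ such that, almost surely, the points $(\xi_-,h(\xi_-))$, $(\zeta,\eta)$ and $(\xi_+,h(\xi_+))$ lie on the graph of one $\Lambda$-line.

\begin{lemma}\label{relax}
For every relaxed pair $(\zeta,\eta)$ there are $\xi^\epsilon\in U$ such that
\[
\lim_{\epsilon\downarrow0}\E_g[\xi^\epsilon]=\E_g[\zeta],\qquad\limsup_{\epsilon\downarrow0}J(\xi^\epsilon)\le\E_f\big[\eta+\alpha\E_g[\zeta]\big].
\]
\end{lemma}

\begin{proof}
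Put $w=\alpha\E_g[\zeta]$. Almost surely, the points
\begin{equation}\label{three}
(\xi_-,h(\xi_-)+w),\qquad(\zeta,\eta+w),\qquad(\xi_+,h(\xi_+)+w)
\end{equation}
lie on a $\Lambda$-line $\psi$. Choose a constant $R$ such that all their coordinates are bounded by $R-1$, and fix $\epsilon\in(0,T)$.

\emph{Step 1: reduction to finitely many deterministic curves.} A \emph{chart} consists of rational numbers $x_-<x_\circ<x_+$ in $[-R,R]$, a rational $\theta>0$, and a polynomial $\phi$ with rational coefficients such that $|\phi|\le R$ on $[x_-,x_+]$. The chart \emph{fits} $\omega$ if the points of the graph of $\phi$ over $x_-,x_\circ,x_+$ are within $\epsilon$ of the respective points \eqref{three}, and
\begin{equation}\label{strict}
\phi''+\Lambda(\phi')<-\theta\quad\text{on }[x_-,x_+].
\end{equation}

Almost every $\omega$ is fitted by some chart. Indeed, $|\psi|\le R-1$ on $[\xi_-,\xi_+]$ by monotonicity. Consider the solution of $\phi''+\Lambda(\phi')=-2\theta$ with the same value and slope as $\psi$ at $\zeta$. As $\theta\downarrow0$, it converges to $\psi$ uniformly on a compact neighborhood of $[\xi_-,\xi_+]$. It can in turn be approximated in $C^2$ by rational polynomials.

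Enumerate the charts, and let $B_j\in\F_T$ be the event that chart $j$ fits. Choose $j_0$ with $P(\bigcup_{j\le j_0}B_j)>1-\epsilon$. Since Brownian martingales are continuous, there is $t_0\in(T-\epsilon,T)$ with $E[\max_{j\le j_0}P(B_j|\F_{t_0})]>1-\epsilon$. Select the first chart attaining this maximum. The selection is $\F_{t_0}$-measurable, and the event $G$ that the selected chart fits has probability greater than $1-\epsilon$.

\emph{Step 2: a walk on a grid.} For each of the $j_0$ charts, take a finite grid in $[x_-,x_+]$ containing $x_-,x_\circ,x_+$. To an interior grid point $\bar x$ attach the process $z^{\bar x}=z^{p,\kappa}$ of Lemma \ref{fast}, with $p=\phi'(\bar x)$ and $\kappa=-\phi''(\bar x)-\theta$. For $z=z^{\bar x}(t)$ and $x\in[x_-,x_+]$, \eqref{Flip} gives
\[
\tfrac12\phi''(x)|z|^2+F_t(\phi'(x),z)\le\tfrac12\big(\phi''(x)-\phi''(\bar x)-\theta\big)|z|^2+c_\phi|x-\bar x|(1+|z|^2),
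\]
where $c_\phi$ depends only on $C$ and the chart. We take the grid so fine that
\begin{equation}\label{drift}
\tfrac12\phi''(x)|z^{\bar x}(t)|^2+F_t(\phi'(x),z^{\bar x}(t))\le1
\end{equation}
whenever $x$ lies between the two neighbors of $\bar x$.

Using the selected chart, define
\[
x(t)=x_\circ-\int_{t_0}^t\tilde g(s,z(s))ds+\int_{t_0}^tz(s)dW_s,\qquad t_0\le t<T,
\]
where $z$ is chosen recursively. From an interior grid point $\bar x$, use $z=z^{\bar x}$ until $x(\cdot)$ reaches a neighbor of $\bar x$, and then switch to that neighbor. Once $x_-$ or $x_+$ is reached, use $z=0$. Only finitely many processes are involved, and each is bounded away from time $T$, so the switching times cannot accumulate before $T$. Thus $x(\cdot)$ is well defined on $[t_0,T)$ and stays in $[x_-,x_+]$.

We have $|\tilde g(t,z)|\le C(1+2|z|^2)$. For $k=4C+2$, the drift of the bounded process $e^{kx(t)}$ is therefore at least $ke^{kx(t)}(|z(t)|^2-C)$. Localization and monotone convergence give $z\in\BMO$. In particular, $x(\cdot)$ extends continuously to $T$, and almost every path has finitely many switches.

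If a path is not stopped at $x_\pm$ before $T$, then $z$ coincides with a single $z^{\bar x}$ near $T$. On $G$, \eqref{strict} and Lemma \ref{fast} would then give $\int_{t_0}^T|z|^2dt=\infty$, contrary to $z\in\BMO$. Hence $x(T)\in\{x_-,x_+\}$ a.s.\ on $G$.

\emph{Step 3: comparison of the values.} By It\^o's formula,
\[
d\phi(x)=\big(\beta-\tilde f(t,\phi'(x)z)\big)dt+\phi'(x)z\,dW,\qquad\beta=\tfrac12\phi''(x)|z|^2+F_t(\phi'(x),z),
\]
and $\beta\le1$ by \eqref{drift}. Lemma \ref{stab}(ii) yields, with $c$ independent of $\epsilon$,
\[
\big|\E_g[x(T)]-\E_g[x_\circ]\big|\le c\epsilon,\qquad\E_f[\phi(x(T))]\le\E_f[\phi(x_\circ)]+c\epsilon.
\]
Let $\xi^\epsilon=\xi_+$ on $\{x(T)=x_+\}$ and $\xi^\epsilon=\xi_-$ elsewhere. Then $\xi^\epsilon\in U$. The four differences
\[
x(T)-\xi^\epsilon,\qquad x_\circ-\zeta,\qquad\phi(x(T))-h(\xi^\epsilon)-w,\qquad\phi(x_\circ)-\eta-w
\]
are bounded by $\epsilon$ on $G$ and by $2R$ everywhere. So they tend to $0$ in $L^{q'}$. By Lemma \ref{stab}(i), $\E_g[\xi^\epsilon]\to\E_g[\zeta]$ and $\limsup\E_f[h(\xi^\epsilon)+w]\le\E_f[\eta+w]$. Since $\alpha\E_g[\xi^\epsilon]\to w$, the lemma follows.
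\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\pi^*=\E_g[\xi^*]$. By Lemma \ref{relax} and optimality,
\begin{equation}\label{R}
\E_f\big[\eta+\alpha\E_g[\zeta]\big]\ge J(\xi^*)\quad\text{for every relaxed pair with }\E_g[\zeta]<\pi_0.
\end{equation}
For $\xi\in U$, let $s(\xi)=S(\xi-\xi^*,h(\xi)-h(\xi^*))$ on $\{\xi\ne\xi^*\}$, and $s(\xi)=0$ elsewhere. By \eqref{slope}, $s(\xi)$ is bounded on $\{|\xi-\xi^*|\ge\delta\}$ for each $\delta>0$.

\emph{Step 1: the slopes are ordered.} We claim that for $\xi_-,\xi_+\in U$,
\begin{equation}\label{order}
s(\xi_-)\le s(\xi_+)\quad\text{a.s.\ on }\{\xi_-<\xi^*<\xi_+\}.
\end{equation}
Suppose that the event $B$ on which this fails has positive probability. Replace $\xi_\pm$ by $\xi^*$ outside $B$. On $B$, let $\chi$ be the $\Lambda$-line through $(\xi_\pm,h(\xi_\pm))$. Outside $B$, let $\chi\equiv h(\xi^*)$.

On $B$ we have $\chi(\xi^*)<h(\xi^*)$. Otherwise, compare $\chi$ with the two $\Lambda$-lines joining $(\xi^*,h(\xi^*))$ to $(\xi_\pm,h(\xi_\pm))$. Lemma \ref{lines}(i) would give $s(\xi_-)\le\chi'(\xi^*)\le s(\xi_+)$, which is false on $B$.

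For $0<\rho<1$ put $\zeta_\rho=\xi^*+\rho(\xi_--\xi^*)$. The pair $(\zeta_\rho,\chi(\zeta_\rho))$ is relaxed, and $\E_g[\zeta_\rho]<\pi^*\le\pi_0$. Let $\rho\downarrow0$ in \eqref{R}. Bounded convergence and Lemma \ref{stab}(i) give $\E_f[\chi(\xi^*)+\alpha\pi^*]\ge J(\xi^*)$. This contradicts the strict monotonicity of $\E_f$.

\emph{Step 2: a convex cone of variations.} Let $\mathcal V$ be the set of $(u,v)\in L^\infty\times L^\infty$ for which there are $\xi\in U$ and $\delta>0$ with
\begin{equation}\label{cone}
v\ge s(\xi)u,\qquad(\xi-\xi^*)\operatorname{sgn}(u)\ge\delta\ \text{ on }\{u\ne0\}.
\end{equation}
This set is a cone. To see that it is convex, let $(u,v),(u',v')\in\mathcal V$ correspond to $\xi,\xi'$, and define $\xi''\in U$ by pasting as follows.
\begin{itemize}
\item Where $u+u'>0$, take $\xi$ if only $u$ is positive, and $\xi'$ if only $u'$ is positive. If both are positive, take the one with the smaller value of $s$.
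\item Where $u+u'<0$, take $\xi$ if only $u$ is negative, and $\xi'$ if only $u'$ is negative. If both are negative, take the one with the larger value of $s$.
\item Where $u+u'=0$, take $\xi^*$.
\end{itemize}
Then $s(\xi)u+s(\xi')u'\ge s(\xi'')(u+u')$. This is immediate where $uu'\ge0$, and follows from \eqref{order} where $uu'<0$. Thus $(u+u',v+v')\in\mathcal V$.

\emph{Step 3: a variational inequality.} Let
\[
\mathcal M=\mathcal M_g(\xi^*),\qquad\mathcal N=\big\{n/E[n]:n\in\mathcal M_f(h(\xi^*)+\alpha\pi^*)\big\}.
\]
Here $E[n]\ge e^{-CT}$, so the map $n\mapsto n/E[n]$ is weakly continuous. It also maps segments onto segments. By Lemma \ref{deriv}, both sets are therefore convex and weakly compact. Define
\[
M(u)=\max_{m\in\mathcal M}E[mu],\qquad N(v)=\max_{\bar n\in\mathcal N}E[\bar nv],\qquad d_\rho(u)=\frac{\E_g[\xi^*+\rho u]-\pi^*}{\rho}.
\]
Each $d_\rho$ vanishes at $0$ and is $e^{CT}$-Lipschitz on $L^\infty$.

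Let $(u,v)\in\mathcal V$, and let $\ell=\lim_kd_{\rho_k}(u)$ for some sequence $\rho_k\downarrow0$. Lemma \ref{deriv} gives
\begin{equation}\label{ell}
\mu\ell\le M(\mu u)\qquad\text{for all }\mu\in\R.
\end{equation}
We claim that
\begin{equation}\label{VI}
N(v)+\alpha\ell\ge0\qquad\text{if }\ell<0\text{ or }\pi^*<\pi_0.
\end{equation}
Take $\xi,\delta$ as in \eqref{cone}. For large $k$, the variables
\[
\zeta_k=\xi^*+\rho_ku,\qquad\eta_k=h(\xi^*)+\Psi(\rho_ku,s(\xi))
\]
form a relaxed pair, with endpoints $\xi\wedge\xi^*$ and $\xi\vee\xi^*$. In either case of \eqref{VI}, $\E_g[\zeta_k]<\pi_0$ for large $k$. By Lemma \ref{lines}(iii),
\[
\rho_k^{-1}\big(\eta_k+\alpha\E_g[\zeta_k]-h(\xi^*)-\alpha\pi^*\big)\longrightarrow s(\xi)u+\alpha\ell\quad\text{in }L^\infty.
\]
By \eqref{R} and Lemma \ref{deriv}, some $n\in\mathcal M_f(h(\xi^*)+\alpha\pi^*)$ satisfies $E[n(s(\xi)u+\alpha\ell)]\ge0$. Dividing by $E[n]$ and using $v\ge s(\xi)u$ proves \eqref{VI}.

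\emph{Step 4: the multiplier.} We show that there is $\mu\ge\alpha$, with $\mu=\alpha$ if $\pi^*<\pi_0$, such that
\begin{equation}\label{mult}
N(v)+M(\mu u)\ge0\qquad\text{for all }(u,v)\in\mathcal V.
\end{equation}
If $\pi^*<\pi_0$, this follows from \eqref{ell} and \eqref{VI}. So let $\pi^*=\pi_0$, and suppose that \eqref{mult} fails for every $\mu\ge\alpha$. We use the following consequence of separation in $\R^2$: two real convex functions on a convex set are either both negative at some point, or have a convex combination that is nonnegative everywhere.

Since $\E_g[\bar\xi]<\pi^*$, the event $B=\{\bar\xi\le\xi^*-\delta\}$ has positive probability for some $\delta>0$. Then $(-I_B,-s(\bar\xi)I_B)\in\mathcal V$ and $M(-I_B)<0$. A nonnegative convex combination of $M(u)$ and $N(v)+\alpha^+M(u)$ must thus give positive weight to the second function, and would yield \eqref{mult} with $\mu\ge\alpha^+$. Hence there is $(u_1,v_1)\in\mathcal V$ with
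\[
M(u_1)<0,\qquad N(v_1)+\alpha^+M(u_1)<0.
\]
For $\alpha\ge0$ this contradicts \eqref{ell} and \eqref{VI}.

Now let $\alpha<0$, so that $N(v_1)<0$. A nonnegative convex combination of $N(v)$ and $N(v)+M(\alpha u)$ would yield \eqref{mult} with $\mu\in[\alpha,0]$. Hence there is $(u_0,v_0)\in\mathcal V$ with $N(v_0)<0$ and $N(v_0)+M(\alpha u_0)<0$.

Put $(u_\theta,v_\theta)=(1-\theta)(u_0,v_0)+\theta(u_1,v_1)$ for $\theta\in[0,1]$. By convexity, $N(v_\theta)\le-\epsilon$ for some $\epsilon>0$ and all $\theta$. By the Arzel\`a--Ascoli theorem, $d_{\rho_k}(u_\theta)$ converges to a continuous function $\ell(\theta)$ along some sequence $\rho_k\downarrow0$. From \eqref{ell} we get $\ell(1)<0$. From \eqref{ell} and \eqref{VI} we get $\ell(0)\ge0$. Thus $-\epsilon/|\alpha|<\ell(\theta)<0$ for some $\theta$, which contradicts \eqref{VI}. This proves \eqref{mult}.

\emph{Step 5: the pointwise inequality.} The expression $E[\bar nv+\mu mu]$ is bilinear and separately continuous, $\mathcal V$ is convex, and $\mathcal N\times\mathcal M$ is convex and weakly compact. By \eqref{mult} and the minimax theorem \cite{sion}, there is a single pair $\bar n=n(T)/E[n(T)]\in\mathcal N$, $m(T)\in\mathcal M$ with
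\[
E[\bar nv+\mu m(T)u]\ge0\qquad\text{for all }(u,v)\in\mathcal V.
\]
Put $\lambda=(\mu-\alpha)E[n(T)]$. Then $\lambda\ge0$, $\lambda(\pi^*-\pi_0)=0$ and $\mu m(T)=-p^*\bar n$.

For $\xi\in U$ and an event $B\subset\{|\xi-\xi^*|\ge\delta\}$, take $u=(\xi-\xi^*)I_B$ and $v=s(\xi)u$. Since $B$ and $\delta$ are arbitrary, we obtain $(s(\xi)-p^*)(\xi-\xi^*)\ge0$ a.s. By \eqref{slope},
\begin{equation}\label{sel}
h(\xi)\ge h(\xi^*)+\Psi(\xi-\xi^*,p^*)\quad\text{a.s., for every }\xi\in U.
\end{equation}

Finally, let $\Sigma_k$ be the measurable set of all $(\omega,x)$ with $x\in K(\omega)$ and $|x|+|h(\omega,x)|\le k$ at which the inequality in \eqref{MP} fails. As $\F_T$ is complete, the projection of $\Sigma_k$ on $\Omega$ is measurable, and $\Sigma_k$ has a measurable selection over it \cite[Chapter 18]{ab}. Extended by $\xi^*$, this selection belongs to $U$. By \eqref{sel}, the projection is a null set. Taking the union over $k$ completes the proof.
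\end{proof}

We first compare Theorem \ref{main} with the first-order condition.

\begin{corollary}\label{local}
In Theorem \ref{main}, let $K=[X,Y]$ and let $h$ be differentiable in $x$. Put
\[
\Theta=h_x(\xi^*)n(T)+(\lambda+\alpha E[n(T)])m(T).
\]
Then $\xi^*=Y$ on $\{\Theta<0\}$ and $\xi^*=X$ on $\{\Theta>0\}$. If $h$ is twice differentiable, then also
\begin{equation}\label{legendre}
h_{xx}(\xi^*)+\Lambda(h_x(\xi^*))\ge0\quad\text{a.s.\ on }\{X<\xi^*<Y\}.
\end{equation}
\end{corollary}

\begin{proof}
The function $x\mapsto h(x)-\Psi(x-\xi^*,p^*)$ attains its minimum over $[X,Y]$ at $\xi^*$. Its first derivative there is $h_x(\xi^*)-p^*=\Theta/n(T)$, and its second derivative is $h_{xx}(\xi^*)+\Lambda(p^*)$.
\end{proof}

For smooth generators, the first assertion is \cite[Theorem 2.7]{lsx} with $(h_1,h_2)=(1,\lambda)/\sqrt{1+\lambda^2}$. In that theorem one can therefore always take $h_1>0$ and $h_2\ge0$, with $h_2=0$ if the constraint is not binding.

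For asymptotically isotropic generators, \eqref{MP} has a Hamiltonian form. Let $\varphi_\gamma(u)=(e^{\gamma u}-1)/\gamma$ for $\gamma\ne0$, and $\varphi_0(u)=u$.

\begin{corollary}\label{iso}
Suppose that, almost surely, $2f(t,0,z)/|z|^2\to\gamma_1$ and $2g(t,0,z)/|z|^2\to\gamma_2$ as $(t,|z|)\to(T,\infty)$, where $\gamma_1,\gamma_2$ may be random. Then $\Lambda(p)=\gamma_1p^2-\gamma_2p$, and \eqref{MP} is equivalent to
\begin{equation}\label{ham}
n(T)\,\varphi_{\gamma_1}\big(h(x)-h(\xi^*)\big)+\big(\lambda+\alpha E[n(T)]\big)m(T)\,\varphi_{\gamma_2}(x-\xi^*)\ge0\quad\text{for all }x\in K.
\end{equation}
In particular, for Lipschitz generators, $\xi^*$ minimizes $n(T)h(x)+(\lambda+\alpha E[n(T)])m(T)x$ over $x\in K$.
\end{corollary}

\begin{proof}
For $t$ near $T$, $\Delta_t(p,\kappa)$ is bounded if $\kappa<\gamma_1p^2-\gamma_2p$ and infinite if $\kappa>\gamma_1p^2-\gamma_2p$. This identifies $\Lambda$. Along a $\Lambda$-line, $\psi'(u)e^{\gamma_1\psi(u)-\gamma_2u}$ is constant. Hence $\varphi_{\gamma_1}(\Psi(u,p))=p\varphi_{\gamma_2}(u)$ as long as the right-hand side lies in the range of $\varphi_{\gamma_1}$, and $\Psi(u,p)$ is infinite otherwise. In both cases, $v\ge\Psi(u,p)$ is equivalent to $\varphi_{\gamma_1}(v)\ge p\varphi_{\gamma_2}(u)$.
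\end{proof}

We next give conditions on the generators under which the maximum principle characterizes optimality. No convexity of $h$ or $K$ is required.

\begin{proposition}\label{suff}
Let Assumption \ref{ass-h} hold, let $\alpha=0$, and let $f,g$ be independent of $y$. Suppose that, for some constants $\gamma_1,\gamma_2\in\R$, the functions $f-\frac{\gamma_1}2|z|^2$ and $g-\frac{\gamma_2}2|z|^2$ are convex and uniformly Lipschitz in $z$. Then $\xi^*\in U$ with $\E_g[\xi^*]\le\pi_0$ is optimal if and only if it satisfies the conclusion of Theorem \ref{main}.
\end{proposition}

\begin{proof}
Only sufficiency remains to be shown. Let $\xi\in U$ with $\E_g[\xi]\le\pi_0$, and let $(y_2,z_2)$ be the corresponding solution for $g$. By convexity,
\[
g(t,z_2)-g(t,z_2^*)\ge b_2(z_2-z_2^*)+\frac{\gamma_2}2|z_2-z_2^*|^2.
\]
It\^o's formula and \eqref{bmo} then show that $m\,\varphi_{\gamma_2}(y_2-y_2^*)$ is a supermartingale. The same argument applies to $f$. Together with \eqref{ham}, this gives
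\begin{align*}
\varphi_{\gamma_1}(J(\xi)-J(\xi^*))&\ge E\big[n(T)\varphi_{\gamma_1}(h(\xi)-h(\xi^*))\big]\\
&\ge-\lambda E\big[m(T)\varphi_{\gamma_2}(\xi-\xi^*)\big]\ge-\lambda\,\varphi_{\gamma_2}\big(\E_g[\xi]-\E_g[\xi^*]\big).
\end{align*}
The last term is nonnegative, because $\lambda=0$ or $\E_g[\xi^*]=\pi_0$.
\end{proof}

The final result of this section shows that, for every pair of homogeneous quadratic generators, the right-hand side of \eqref{MP} cannot be increased.

\begin{proposition}\label{sharp}
Let $f=f(z)$ and $g=g(z)$ be deterministic and positively homogeneous of degree two. Let $p\in\R$, and let $K$ be a compact interval, with $0$ in its interior, on which $\Psi(\cdot,p)$ is finite. Take $h=\Psi(\cdot,p)$ on $K$, $\pi_0=0$ and $\alpha\le-\max_Kh'$. Then $\xi^*=0$ is optimal, $p^*=p$, and \eqref{MP} is an equality for every $x\in K$.
\end{proposition}

\begin{proof}
By homogeneity, $\Lambda(\cdot)=2\min_{|e|=1}F(\cdot,e)$. Thus $\frac12h''(x)|z|^2+F(h'(x),z)\ge0$ for all $x\in K$ and all $z$. Let $\xi\in U$ and $\pi=\E_g[\xi]\le0$. Constants solve the BSDE for $g$, so $y^\xi$ stays in $K$. By It\^o's formula, $h(y^\xi)$ solves a BSDE with generator $f+r$, where $r\le0$. Hence \eqref{lin} gives $\E_f[h(\xi)]\ge h(\pi)$. As $h(x)+\alpha x$ is nonincreasing on $K$,
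\[
J(\xi)\ge h(\pi)+\alpha\pi\ge0=J(0).
\]
Corollary \ref{local} gives $p^*=h'(0)=p$.
\end{proof}

\begin{remark}
Take $f=\frac12|z|^2$, $g=0$, $\alpha=\pi_0=0$, $K=[-\frac12,\frac12]$ and $h(x)=\Psi(x,-1)=\log(1-x)$. Then $\xi^*=0$ is optimal and $m=n=1$. Since $h$ is strictly concave, $0$ does not minimize $h(x)+\lambda x$ for any $\lambda$. So the classical Hamiltonian inequality fails for quadratic generators. Nor is $\Lambda$ always a polynomial as in Corollary \ref{iso}: for $d=2$, $f=\frac12(z^1)^2$ and $g=\frac12(z^2)^2$, one finds $\Lambda(p)=\min\{p^2,-p\}$.
\end{remark}

\section{Applications}

\subsection{Quantile hedging with ambiguity}

Let $H\ge0$ be a bounded claim. In quantile hedging, as introduced by F\"ollmer and Leukert \cite{fl}, the seller cannot afford to replicate $H$ and minimizes the probability of a shortfall. We let the pricing generator $g$ be uniformly Lipschitz, which allows, for example, different rates for borrowing and lending. The shortfall event is assessed with $f(z)=\frac\gamma2|z|^2+\kappa|z|$, where $\gamma,\kappa\ge0$. For $\E_g[0]<\pi_0<\E_g[H]$, consider
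\begin{equation}\label{quantile}
\left\{
\begin{aligned}
\inf_{0\le\xi\le H}\ &\E_f[I_{\{\xi<H\}}]\\
s.t.\ &\E_g[\xi]\le\pi_0.
\end{aligned}\right.
\end{equation}
The cost is discontinuous, so the first-order results discussed in the introduction do not apply.

\begin{proposition}
If $\xi^*$ is optimal for \eqref{quantile}, then $\E_g[\xi^*]=\pi_0$ and $\xi^*=HI_A$, where $A=\{\xi^*=H\}$. Moreover, there are $\lambda>0$ and adjoint processes as in Theorem \ref{main} such that
\[
\lambda m(T)H\le\varphi_\gamma(1)n(T)\ \text{ on }A,\qquad\lambda m(T)H\ge e^{-\gamma}\varphi_\gamma(1)n(T)\ \text{ on }A^c.
\]
If $g$ is independent of $y$ and convex in $z$, these conditions are also sufficient.
\end{proposition}

\begin{proof}
Apply \eqref{ham} with $\gamma_1=\gamma$ and $\gamma_2=\alpha=0$. If $\lambda=0$, the choice $x=H$ forces $\xi^*=H$, which violates the constraint. So $\lambda>0$ and the constraint is binding. On $A^c$, the choice $x=0$ gives $\xi^*=0$. Given this, \eqref{ham} reduces to the case $x=0$ on $A$ and to the case $x=H$ on $A^c$. These are the stated inequalities, since $-\varphi_\gamma(-1)=e^{-\gamma}\varphi_\gamma(1)$. Sufficiency follows from Proposition \ref{suff}.
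\end{proof}

\subsection{Neyman--Pearson lemma for non-randomized tests}

The problem of testing one $g$-probability against another is to minimize $\E_f[1-\xi]$ subject to $\E_g[\xi]\le\pi_0$, where $\E_g[0]<\pi_0<\E_g[1]$. The analysis in \cite{jizhouNP,lsx} works with randomized tests, that is, with $K=[0,1]$. Theorem \ref{main} also covers $K=\{0,1\}$. Let $\chi$ be the $\Lambda$-line through $(0,1)$ and $(1,0)$, and put $k_0=-\chi'(0)>0$ and $k_1=-\chi'(1)>0$.

\begin{proposition}
Let $f,g$ satisfy Assumption \ref{ass-g}.
\begin{itemize}
\item[(i)] If $\xi^*$ is optimal among the non-randomized tests, then $\E_g[\xi^*]=\pi_0$. Moreover, for some $\lambda>0$ and adjoint processes as in Theorem \ref{main},
\[
\lambda m(T)\ge k_0n(T)\ \text{ on }\{\xi^*=0\},\qquad\lambda m(T)\le k_1n(T)\ \text{ on }\{\xi^*=1\}.
\]
Under the assumptions of Proposition \ref{suff}, $k_1=e^{\gamma_1+\gamma_2}k_0$, and these conditions are sufficient.
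\item[(ii)] If $\xi^*$ is optimal among the randomized tests, then $\xi^*\in\{0,1\}$ a.s.\ on $\{\Lambda(-1)<0\}$.
\end{itemize}
\end{proposition}

\begin{proof}
For $K=\{0,1\}$, \eqref{slope} shows that \eqref{MP} means $p^*\le-k_0$ on $\{\xi^*=0\}$ and $p^*\ge-k_1$ on $\{\xi^*=1\}$. If $\lambda=0$, this forces $\xi^*=1$, which is not feasible. So $\lambda>0$ and the constraint is binding. Under the assumptions of Proposition \ref{suff}, $\chi'(x)e^{\gamma_1\chi(x)-\gamma_2x}$ is constant, which gives the formula for $k_1$. That proposition also gives sufficiency. Part (ii) is \eqref{legendre} for $h(x)=1-x$.
\end{proof}

For Lipschitz generators $k_0=k_1=1$, and (i) has the familiar form with one threshold. Quadratic growth can separate the two thresholds.

Part (ii) shows that Theorem \ref{main} is strictly stronger than \cite[Theorem 2.7]{lsx} even under the assumptions made there. For $f=g=-\frac12|z|^2$, the constant test $\xi\equiv\pi_0$ has $m=n=1$ and satisfies the first-order condition with $h_1=h_2$. It is excluded by (ii), because $\Lambda(-1)=-2$.

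\end{document}
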